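# Stackelberg–Nash null controllability of heat equations with dynamic boundary conditions and localized reactions of arbitrary growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hierarchical control, with one leader and two followers, of a semilinear anisotropic heat equation with dynamic boundary conditions. Besides globally Lipschitz terms, the equation contains two $C^1$ reactions that vanish at zero and obey no growth or sign condition. One acts on the boundary. The other acts on a compact zone $K$ that does not disconnect the domain and stays away from the control regions. The followers observe a common region that meets the leader's region, and their targets decay at the final time.

We prove that null controllability in any given time, with the followers in Nash quasi-equilibrium, holds for all reactions, all bounded initial states and all cost parameters if and only if $K$ has empty fine interior. Such a zone may fill almost all of the uncontrolled part of the domain. If the fine interior is not empty, some reaction makes large solutions blow up whatever the three players do.

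We also obtain a true Nash equilibrium, for all cost parameters, when the Lipschitz terms are linear, the reactions are $C^2$, and the followers track the same target on a connected region away from the reactions.

## 1. Introduction

When several agents act on one diffusion process, each with its own objective, one has to say in which order they decide and what they regard as optimal. In the Stackelberg–Nash strategy, a leader announces its control first. The followers answer with a Nash equilibrium of their tracking costs. The leader foresees this answer and tries to bring the state to rest at a given time.

Hierarchical control of evolution equations goes back to Lions [17]. Díaz and Lions [9] studied approximate controllability with several followers. Araruna, Fernández-Cara and Santos [4] obtained exact controllability to trajectories, and their geometric assumptions were weakened in [3]. For dynamic boundary conditions, null controllability with one control was proved in [18], and drift terms and anisotropic diffusion were treated in [2, 6, 13]. Boutaayamou, Maniar and Oukdach [7] then established Stackelberg–Nash null controllability for these equations. Their paper is the starting point of the present one.

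The semilinear results of [4, 7] have three limitations. The nonlinearities are globally Lipschitz. The followers' controls must be expensive. Finally, the followers only satisfy first order optimality conditions, that is, they play a *quasi-equilibrium*. In [4] this is shown to be a true equilibrium under restrictions on the dimension and a further largeness condition on the cost parameters.

The first limitation reflects a real obstruction. Fernández-Cara and Zuazua [11] showed that, with one control, growth like $|s|\log^p|s|$ is allowed for $p<3/2$ and can destroy null controllability for $p>2$. The intermediate range is studied in [16, 21, 22], and the one-dimensional cubic source with a boundary control in [23]. The global results of [10, 14] for reactions on the boundary also assume slightly superlinear growth.

These works ask how fast a reaction may grow. The model of [7] carries reactions on sets of two different dimensions, and this suggests another question: *where may a reaction of arbitrary growth be located?* The obstruction of [11] uses a ball on which the reaction acts and the control does not. We show that, for compact zones that do not disconnect the domain and avoid the control regions, the answer is decided by the interior of the zone in the fine topology of potential theory (Theorem 2.2). The measure of the zone does not decide it, and in dimension $N\ge3$ neither does its Euclidean interior. No largeness of the cost parameters is needed. Under the additional assumptions of Theorem 2.3, the leader can also make each follower's control a global best response, although the followers' problems are not convex.

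The main step is a null controllability result for the linearized optimality system, with a bound on the reaction set that does not depend on the potentials (Theorem 5.6). We first cool the reaction set by a fictitious damping placed outside it. We then transfer this damping to the leader's region by a Runge type approximation for the forward–backward system. A reaction carried by a singular measure is rewritten as a pair of drift terms, so that the $\mathbb H^{-1}$ Carleman estimate of [6, 7] applies.

Several ingredients have earlier sources. The use of approximation to cancel a nonlinear term is related to the cancellation method of [8]. Stabilization by a large localized damping appears in [5]. Our condition on the zone is the classical one in Keldysh's theory of harmonic approximation [1, 12]. The coupled Carleman argument follows [4, 7].

The paper is organized as follows. Section 2 states the problem and the results, and Section 3 collects linear estimates. Section 4 characterizes quasi-equilibria. Section 5 treats the linear optimality system and Section 6 the semilinear one. Section 7 proves the necessity of the condition and gives examples.

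## 2. Problem and its formulation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set with smooth boundary $\Gamma$, outer normal $\nu$ and surface measure $\sigma$. Fix any $T>0$ and write $E_T=E\times(0,T)$. Let $K\subset\Omega$ be compact, and let $\omega,\omega_1,\omega_2,\omega_d$ be nonempty open subsets of $\Omega$. We consider

$$
\begin{cases}
\partial_ty-\operatorname{div}(\mathcal A\nabla y)+F_0(x,t,y,\nabla y)+F(y)\,\kappa=f1_\omega+v_11_{\omega_1}+v_21_{\omega_2}&\text{in }\Omega_T,\\
\partial_ty_\Gamma-\operatorname{div}_\Gamma(\mathcal A_\Gamma\nabla_\Gamma y_\Gamma)+\partial^{\mathcal A}_\nu y+G_0(x,t,y_\Gamma,\nabla_\Gamma y_\Gamma)+G(y_\Gamma)=0&\text{on }\Gamma_T,\\
(y(0),y_\Gamma(0))=Y_0 .
\end{cases}\tag{2.1}
$$

Here $y_\Gamma$ is the trace of $y$ and $\partial_\nu^{\mathcal A}y=\mathcal A\nabla y\cdot\nu$. The leader is $f\in L^2(\omega_T)$ and the followers are $v_i\in L^2((\omega_i)_T)$. We assume the following.

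**(A1)** $\mathcal A$ and $\mathcal A_\Gamma$ are symmetric, uniformly elliptic and of class $C^1$, on $\overline\Omega$ and on the tangent spaces of $\Gamma$ respectively.

**(A2)** $F_0(x,t,s,\xi)$ and $G_0(x,t,s,\xi)$ are measurable in $(x,t)$ and $C^1$ in $(s,\xi)$. They have uniformly bounded derivatives in $(s,\xi)$ and vanish at $(s,\xi)=(0,0)$.

**(A3)** $\Omega\setminus K$ is connected and contains $\overline\omega\cup\overline{\omega_1}\cup\overline{\omega_2}$. Moreover, $\omega\cap\omega_d\ne\emptyset$.

A *reaction* is a triple $(\kappa,F,G)$, where $F,G\in C^1(\mathbb R)$, $F(0)=G(0)=0$, and $\kappa$ is a nonnegative measure supported in $K$ such that

$$
\kappa(\{x:|x-x_0|<r\})\le Cr^{N-1}\qquad(x_0\in\mathbb R^N,\ r>0).\tag{2.2}
$$

Examples of $\kappa$ are the Lebesgue measure on $K$ and the area measure on a piece of hypersurface. We put

$$X=K\cup\Gamma,\qquad\lambda=\kappa+\sigma .$$

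A *solution* of (2.1) is a weak solution in the energy space that is bounded $\lambda\otimes dt$-almost everywhere on $X_T$; see (3.3). There is at most one. The followers' costs are

$$
J_i(f;v_1,v_2)=\frac{\alpha_i}2\int_{(\omega_d)_T}|y-y_{i,d}|^2\,dx\,dt+\frac{\mu_i}2\int_{(\omega_i)_T}|v_i|^2\,dx\,dt,\qquad i=1,2,\tag{2.3}
$$

with $\alpha_i,\mu_i>0$. We set $J_i=+\infty$ if there is no solution on $[0,T]$.

**Definition 2.1.** Let $f$ be given, and let the costs at $(v_1,v_2)$ be finite. The pair is a *Nash equilibrium* if each $v_i$ minimizes $J_i$ over $L^2((\omega_i)_T)$, the other control being fixed. It is a *Nash quasi-equilibrium* if the Gâteaux derivative of $J_i$ with respect to $v_i$ vanishes for $i=1,2$.

As in [4, 7], the targets decay at the final time. We use a weight that is independent of the reaction, of the initial state and of the cost parameters:

$$
\rho\,y_{i,d}\in L^2((\omega_d)_T),\qquad\rho(t)=\exp\big((T-t)^{-2}\big).\tag{2.4}
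$$

The condition on the zone is

$$
u\in H^1(\Omega),\quad u=0\ \text{ a.e. in }\Omega\setminus K\quad\Longrightarrow\quad u=0 .\tag{2.5}
$$

In the language of potential theory, (2.5) says that $K$ has empty fine interior; see [1, Chapter 11]. Only the form (2.5) will be used. Our main result is the following.

**Theorem 2.2.** *Assume (A1)–(A3).*

*(i) Suppose that (2.5) holds. Take any reaction, any $\alpha_i,\mu_i>0$, any $Y_0\in L^\infty(\Omega)\times L^\infty(\Gamma)$ and any targets satisfying (2.4). Then there are a leader $f\in L^2(\omega_T)$ and an associated Nash quasi-equilibrium such that*

$$
(y(T),y_\Gamma(T))=0,\qquad|y|\le3\|Y_0\|_\infty+1\quad\text{on }X_T .
$$

*(ii) Suppose that (2.5) fails, and let $\kappa$ be the Lebesgue measure on $K$. Then there is $F\in C^\infty(\mathbb R)$, with $F(0)=0$, with the following property. For every sufficiently large constant initial state $Y_0\equiv r$, system (2.1) has no solution on $[0,2e^{-r}]$, whatever $G$, $f$, $v_1$ and $v_2$ are.*

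The second result gives true equilibria.

**Theorem 2.3.** *Assume (A1)–(A3) and (2.5). Let $F_0,G_0$ be linear in $(s,\xi)$, let $(\kappa,F,G)$ be a reaction with $F,G\in C^2(\mathbb R)$, and let $\omega_d$ be connected with $\overline{\omega_d}\subset\Omega\setminus K$.*

*For each bounded $Y_0$ there is a constant $C_*$, independent of $\alpha_i$, $\mu_i$ and the targets, with the following property. If (2.4) holds and*

$$
\mu_i>C_*\alpha_i\,(D_0+D_0^2),\quad i=1,2,\qquad D_0=\|y_{1,d}-y_{2,d}\|_{L^2((\omega_d)_T)},\tag{2.6}
$$

*then the controls in Theorem 2.2(i) can be chosen so that $(v_1,v_2)$ is a Nash equilibrium. In particular, if the two targets coincide, this holds for all $\mu_1,\mu_2>0$.*

The next proposition describes some zones covered by these results.

**Proposition 2.4.**

*(a) Every compact set of Lebesgue measure zero satisfies (2.5).*

*(b) Every open set $\Omega'\subset\Omega$ contains compact sets $K$ of measure arbitrarily close to $|\Omega'|$ such that $\Omega\setminus K$ is connected and (2.5) holds.*

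*(c) If $N=2$ and $\Omega\setminus K$ is connected, then (2.5) holds if and only if $K$ has empty interior.*

*(d) If $N\ge3$, every ball in $\Omega$ contains a compact set $K$ with empty interior such that $\Omega\setminus K$ is connected and (2.5) fails.*

**Remark 1.** (a) By Proposition 2.4(b), a source such as $ye^{y^2}$ may act on the whole boundary and on 99% of $\Omega\setminus(\overline\omega\cup\overline{\omega_1}\cup\overline{\omega_2})$, and the leader still drives every bounded state to zero in any time.

(b) The connectedness of $\Omega\setminus K$ cannot be dropped from Theorem 2.2(i); see Remark 3.

(c) Compared with [7], we require bounded initial states and a stronger weight for the targets. We do not claim that the equilibrium is unique, and the proof gives no explicit bound for $f$.

## 3. Preliminaries

We regard a pair $(u,u_\Gamma)$ as one function $u$ on $\overline\Omega$, equipped with the measure $d\mathfrak m=dx+d\sigma$. Let

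$$
\mathbb L^2=L^2(\mathfrak m),\qquad\mathbb H^1=\{u\in H^1(\Omega):u|_\Gamma\in H^1(\Gamma)\},\qquad\mathbb W=L^2(0,T;\mathbb H^1)\cap H^1(0,T;\mathbb H^{-1}),
$$

where $\mathbb H^{-1}$ is the dual of $\mathbb H^1$. Then $\mathbb W\subset C([0,T];\mathbb L^2)$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(0,T;\mathbb L^2)$. A subscript $E\subset\overline\Omega$ restricts them to $E_T$.

The symbols $D$, $\mathbb A$ and $R_0$ stand for $\nabla$, $\mathcal A$ and $F_0$ in $\Omega$, and for $\nabla_\Gamma$, $\mathcal A_\Gamma$ and $G_0$ on $\Gamma$. Likewise, $R=F$ on $K$ and $R=G$ on $\Gamma$. Define $A:\mathbb H^1\to\mathbb H^{-1}$ by $\langle Au,\phi\rangle=\int\mathbb ADu\cdot D\phi\,d\mathfrak m$.

Condition (2.2) implies $\int|\phi|\,d\kappa\le C\|\nabla\phi\|_{L^1}$ for $\phi\in C_c^1(\mathbb R^N)$; see [19]. Together with the usual trace theorem, this gives

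$$
\int|\phi|\,d\lambda\le C\|\phi\|_{W^{1,1}(\Omega)},\qquad\phi\in C^1(\overline\Omega).\tag{3.1}
$$

Taking $\phi=u^2$, we see that functions in $H^1(\Omega)$ have traces in $L^2(\lambda)$, with

$$
\|u\|^2_{L^2(\lambda)}\le C\|u\|_{L^2(\Omega)}\|u\|_{H^1(\Omega)} .\tag{3.2}
$$

A solution of (2.1) is a function $y\in\mathbb W$, with trace in $L^\infty(X_T):=L^\infty(\lambda\otimes dt)$, such that

$$
\partial_ty+Ay+R_0(x,t,y,Dy)+R(y)\lambda=f1_\omega+v_11_{\omega_1}+v_21_{\omega_2},\qquad y(0)=Y_0 .\tag{3.3}
$$

A *coefficient* is a triple $\mathbf c=(a,B,c)$, where $a$ and the vector field $B$ belong to $L^\infty(\mathfrak m\otimes dt)$, and $c\in L^\infty(X_T)$. Let $|\mathbf c|$ be the largest of the three norms. We set

$$
\mathcal L_{\mathbf c}u=\partial_tu+Au+au+B\cdot Du+cu\,\lambda
$$

and denote by $\mathcal L^*_{\mathbf c}$ the backward adjoint operator. In $\Omega\setminus K$ these are ordinary parabolic differential operators.

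**Lemma 3.1.** *There are bounded $b_0,b_1,b_2$, with norms at most $C|\mathbf c|$, such that*

$$
\langle\mathcal L_{\mathbf c}u,\phi\rangle=\langle\partial_tu+Au,\phi\rangle+(b_0u+b_1\cdot Du,\phi)+(u\,b_2,D\phi)\tag{3.4}
$$

*for $u\in\mathbb W$ and $\phi\in L^2(0,T;\mathbb H^1)$. The operator $\mathcal L^*_{\mathbf c}$ has the same form, with $-\partial_t$ in place of $\partial_t$.*

*Proof.* By (3.1), the form $\psi\mapsto\iint c\psi\,d\lambda\,dt$ has norm at most $C\|c\|_\infty$ on $L^1(0,T;W^{1,1}(\Omega))$. By the Hahn–Banach theorem it equals $\int_{\Omega_T}(e_0\psi+e_1\cdot\nabla\psi)$ with $\|e_0\|_\infty+\|e_1\|_\infty\le C\|c\|_\infty$. Take $\psi=u\phi$. ∎

**Proposition 3.2.** *Let all coefficients below have norm at most $L$.*

*(i) The Cauchy problem for $\mathcal L_{\mathbf c}$ is well posed in $\mathbb W$, and, with $C=C(L)$,*

$$
\|u\|_{\mathbb W}\le C\big(\|u(0)\|_{\mathbb L^2}+\|\mathcal L_{\mathbf c}u\|_{L^2(0,T;\mathbb H^{-1})}\big),\qquad
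\|u(t)\|_{\mathbb L^2}\le C\big(\|u(0)\|_{\mathbb L^2}+\|\mathcal L_{\mathbf c}u\|_{L^1(0,t;\mathbb L^2)}\big).
$$

*The same holds backward in time for $\mathcal L^*_{\mathbf c}$.*

*(ii) Bounded subsets of $\mathbb W$ are relatively compact in $L^2(0,T;\mathbb L^2)$ and in $L^2(\lambda\otimes dt)$.*

*(iii) If the $u_n$ have the same initial value and $\|\mathcal L_{\mathbf c_n}u_n\|$ is bounded, then a subsequence converges in $L^2(0,T;\mathbb H^1)$.*

*(iv) If $\mathbf c_n\to\mathbf c$ in measure and $u_n\rightharpoonup u$ in $\mathbb W$, then $\mathcal L_{\mathbf c_n}u_n\rightharpoonup\mathcal L_{\mathbf c}u$ and $\mathcal L^*_{\mathbf c_n}u_n\rightharpoonup\mathcal L^*_{\mathbf c}u$.*

*Proof.* Part (i) follows from (3.4), Lions' theorem and Gronwall's lemma. Part (ii) follows from the Aubin–Lions lemma and (3.2).

In (iii) we have $\partial_tu_n+Au_n=k_n+j_n\lambda$, with $k_n$ bounded in $L^2(0,T;\mathbb L^2)$ and $j_n$ bounded in $L^2(\lambda\otimes dt)$. Testing the difference of two such equations with $u_n-u_l$ and using (ii) shows that a subsequence is Cauchy in $L^2(0,T;\mathbb H^1)$.

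Part (iv) follows by dominated convergence. ∎

The difference $w$ of two solutions of (3.3) solves $\mathcal L_{\mathbf c}w=0$ for some coefficient, which proves uniqueness.

We also need a De Giorgi estimate (compare [15, Chapter III]). The point is that the factor in front of the initial state is universal.

**Lemma 3.3.** *Let $E\subset V\subset\overline\Omega$, with $E$ compact and $V$ relatively open. Let $u\in\mathbb W$ satisfy $\mathcal L_{\mathbf c}u+du=k$ in $V_T$, where $|\mathbf c|\le L$ and $d\ge0$ is bounded. Then, on a neighbourhood of $E$ and for $0<t<T$,*

$$
|u|\le2\|u(0)\|_{L^\infty(V)}+C\big(\|u\|_V+\|k\|_{L^\infty(V_T)}\big).
$$

*The constant $C=C(L,E,V)$ does not depend on $d$. If $X\subset E$, the trace on $X_T$ obeys the same bound.*

*Proof.* Let $\ell>2\|u(0)\|_{L^\infty(V)}+\|k\|_{L^\infty(V_T)}$, and put $\ell_j=(1-2^{-j-1})\ell$ and $u_j=(u-\ell_j)_+$. Take Lipschitz cut-offs $0\le\zeta_j\le1$ supported in $V$, with $|D\zeta_j|\le C2^j$, such that $\zeta_j=1$ on the support of $\zeta_{j+1}$ and on a fixed neighbourhood of $E$. Put $Z_j=\ell^{-2}\|\zeta_ju_j\|^2$.

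Test the equation, in the form (3.4), with $\zeta_j^2u_j$. The initial term vanishes and the term containing $d$ is nonnegative. Where $u>\ell_j$ we have $u\le u_j+\ell\le2^{j+2}u_{j-1}$. Hence, for $j\ge1$,

$$
\sup_t\|\zeta_ju_j(t)\|^2_{\mathbb L^2}+\|D(\zeta_ju_j)\|^2\le C\,16^j\ell^2Z_{j-1}.
$$

By the parabolic Sobolev inequality in $\Omega$ and on $\Gamma$, the left side controls the squared norm of $\zeta_ju_j$ in $L^{2(N+2)/N}(\mathfrak m\otimes dt)$. The set $\{\zeta_ju_j>0\}$ has measure at most $4^{j+1}Z_{j-1}$. Hölder's inequality gives

$$Z_j\le C\,64^jZ_{j-1}^{1+2/(N+2)}.$$

So $Z_j\to0$ provided that $Z_0\le\varepsilon_0(L,E,V)$, which holds if $\ell\ge\varepsilon_0^{-1/2}\|u\|_V$. Then $u\le\ell$ near $E$. The same argument applies to $-u$. ∎

In what follows, $V_0=\overline\Omega\setminus(\overline\omega\cup\overline{\omega_1}\cup\overline{\omega_2})$. By (A3), this is a neighbourhood of $X$ in $\overline\Omega$.

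## 4. Characterization of Nash quasi-equilibria

For $y\in L^2(0,T;\mathbb H^1)$ bounded on $X_T$, define

$$
\mathbf c'[y]=\big(\partial_sR_0(x,t,y,Dy),\ \partial_\xi R_0(x,t,y,Dy),\ R'(y)\big),\qquad\mathbf c[y]=\int_0^1\mathbf c'[\tau y]\,d\tau .
$$

The left side of (3.3) is then $\mathcal L_{\mathbf c[y]}y$.

**Proposition 4.1.** *Let $y$ solve (3.3), with $|y|\le M$ on $X_T$. For $u\in L^2(\Omega_T)$ vanishing outside $(\omega_1\cup\omega_2)_T$, let $w^0$ solve*

$$\mathcal L_{\mathbf c'[y]}w^0=u,\qquad w^0(0)=0 .$$

*There are positive constants $r_0,C_1,C_2$, depending on $M$ but not otherwise on $y$ or on the controls, such that the following holds.*

*(i) We have $\|w^0\|\le C_1\|u\|$. If $\|u\|\le r_0$, then (3.3) with $u$ added to the right side has a solution $y+w$.*

*(ii) If $R_0$ is linear, $F,G\in C^2$ and $\|u\|\le r_0$, then $\|w-w^0\|\le C_2\|u\|^2$.*

*(iii) The pair $(v_1,v_2)$ is a Nash quasi-equilibrium if and only if $v_i=-\varphi^i/\mu_i$ in $(\omega_i)_T$, where*

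$$
\mathcal L^*_{\mathbf c'[y]}\varphi^i=\alpha_i(y-y_{i,d})1_{\omega_d},\qquad\varphi^i(T)=0 .
$$

*Proof.* The bound on $w^0$ is Proposition 3.2(i). Write the equation for $w$, and replace $R(y+w)$ in it by $R(y+\hat w)$, where $\hat w$ is the truncation of $w$ to $[-1,1]$. The nonlinear terms are now globally Lipschitz. By (3.2), the contraction principle gives a solution, using the norm whose square is $\int_0^Te^{-2\beta t}(\beta\|w\|_{\mathbb L^2}^2+\|Dw\|^2_{\mathbb L^2})\,dt$ with $\beta$ large.

This solution satisfies $\mathcal L_{\mathbf c}w=u$ and $w(0)=0$, with $|\mathbf c|\le C(M)$. Proposition 3.2(i) and Lemma 3.3 with $V=V_0$ give

$$
\|w\|_{\mathbb W}+\|w\|_{L^\infty(X_T)}\le C\|u\|.\tag{4.1}
$$

For small $u$ the truncation is therefore inactive, which proves (i).

In the situation of (ii),

$$\mathcal L_{\mathbf c'[y]}(w-w^0)=-\big(R(y+w)-R(y)-R'(y)w\big)\lambda ,$$

and (ii) follows from (4.1).

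For (iii), let $w_\varepsilon$ correspond to $\varepsilon u$. Then $w_\varepsilon/\varepsilon$ solves a linear equation with source $u$ and coefficient $\int_0^1\mathbf c'[y+\tau w_\varepsilon]\,d\tau$. By (4.1), this coefficient tends to $\mathbf c'[y]$ in measure. By Proposition 3.2, $w_\varepsilon/\varepsilon\to w^0$ in $L^2(0,T;\mathbb L^2)$. For $u$ supported in $(\omega_i)_T$, the derivative of $J_i$ in the direction $u$ is thus

$$
\alpha_i(y-y_{i,d},w^0)_{\omega_d}+\mu_i(v_i,u)_{\omega_i}=(\varphi^i+\mu_iv_i,u)_{\omega_i}.\tag{4.2}
$$

This proves (iii). ∎

We are led to the optimality system

$$
\begin{cases}
\mathcal L_{\mathbf c}y=f1_\omega-\mu_1^{-1}\varphi^11_{\omega_1}-\mu_2^{-1}\varphi^21_{\omega_2},& y(0)=Y_0,\\
\mathcal L^*_{\mathbf c'}\varphi^i=\alpha_i(y-y_{i,d})1_{\omega_d},&\varphi^i(T)=0,\quad i=1,2,
\end{cases}\tag{4.3}
$$

with $\mathbf c=\mathbf c[y]$ and $\mathbf c'=\mathbf c'[y]$. Until Section 6, $\mathbf c$ and $\mathbf c'$ are two independent given coefficients.

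Put $q=\sum_i\alpha_i\mu_i^{-1}1_{\omega_i}$. For $k\in L^2(0,T;\mathbb L^2)$, we shall use the reduced control problem

$$
\begin{cases}
\mathcal L_{\mathbf c}w=f1_\omega-qp+k,&w(0)=w(T)=0,\\
\mathcal L^*_{\mathbf c'}p=w1_{\omega_d},&p(T)=0.
\end{cases}\tag{4.4}
$$

For small $\mu_i$ these forward–backward systems need not be well posed, so we parametrize the adjoint system by its solutions. Let $\mathcal Z=\{z\in\mathbb W:\mathcal L^*_{\mathbf c}z\in L^2(0,T;\mathbb L^2)\}$. For $z\in\mathcal Z$, define $h\in\mathbb W$ and $g[z]$ by

$$
\mathcal L_{\mathbf c'}h=-qz,\quad h(0)=0,\qquad\mathcal L^*_{\mathbf c}z=h1_{\omega_d}+g[z].\tag{4.5}
$$

**Lemma 4.2.** *Let $w\in L^2(0,T;\mathbb L^2)$ and $f\in L^2(\omega_T)$ satisfy $(w,g[z])=(k+f1_\omega,z)$ for all $z\in\mathcal Z$. Then $w\in\mathbb W$, and (4.4) holds for some $p\in\mathbb W$.*

*Proof.* Define $p$ by the second line of (4.4). Then $(w,h)_{\omega_d}=-(qp,z)$, so that

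$$(w,\mathcal L^*_{\mathbf c}z)=(k+f1_\omega-qp,z).$$

Let $\tilde w$ solve the first equation of (4.4) with $\tilde w(0)=0$. Then $(w-\tilde w,\mathcal L^*_{\mathbf c}z)=\langle\tilde w(T),z(T)\rangle_{\mathbb L^2}$. Since $\mathcal L^*_{\mathbf c}z$ and $z(T)$ can be prescribed freely, $w=\tilde w$ and $\tilde w(T)=0$. ∎

## 5. Carleman estimates and null controllability

In this section $|\mathbf c|,|\mathbf c'|\le L$. Constants may depend on $L$, $\alpha_i$ and $\mu_i$, but not otherwise on the coefficients.

### 5.1. Carleman estimates

Let $\theta(t)=1/(t(T-t))$. The following estimate is proved in [6, Section 3], starting from [2, Lemma 2.4], and is stated in [7, Lemma 5.2(ii)]. We fix the second large parameter and keep only the terms that we need. The two signs are exchanged by reversing time.

**Lemma 5.1.** *Let $\omega'\Subset\Omega$ be nonempty and open. There are $\beta\in C^2(\overline\Omega)$ and $\beta_0,s_0,C>0$, with $0<\beta<\beta_0$ in $\Omega$ and $\beta=\beta_0$ on $\Gamma$, such that the following holds. Let $u\in\mathbb W$ satisfy*

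$$\langle\pm\partial_tu+Au,\phi\rangle=(g_0,\phi)+(g_1,D\phi)\quad\text{for all }\phi\in L^2(0,T;\mathbb H^1),$$

*with $g_0,g_1$ square integrable. Then, for $s\ge s_0$ and $e_s=e^{-s\beta\theta}$,*

$$
I_s(u):=\|(s\theta)^{3/2}e_su\|^2+\|(s\theta)^{1/2}e_sDu\|^2\le C\big(\|e_sg_0\|^2+\|s\theta e_sg_1\|^2+\|(s\theta)^{3/2}e_su\|^2_{\omega'}\big).
$$

The lower order terms in (3.4) are absorbed when $s\ge s_1(L)$. Hence

$$
I_s(u)\le C\big(\|e_s\mathcal Mu\|^2+\|(s\theta)^{3/2}e_su\|_{\omega'}^2\big)\qquad\text{for }\mathcal M=\mathcal L^*_{\mathbf c}\text{ or }\mathcal L_{\mathbf c'} .\tag{5.1}
$$

We shall use the following standard consequence.

**Lemma 5.2.** *Let $U\subset\Omega\setminus K$ be open and connected. Let $z,h\in L^2_{\rm loc}(0,T;H^1_{\rm loc}(U))$ satisfy $\mathcal L^*_{\mathbf c}z=\vartheta_1h$ and $\mathcal L_{\mathbf c'}h=\vartheta_2z$ in $U_T$, with $\vartheta_1,\vartheta_2$ bounded. If $z=h=0$ in $U'_T$ for some nonempty open $U'\subset U$, then $z=h=0$ in $U_T$.*

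*Proof.* By a chain of balls, it suffices to treat a ball $\mathcal B\Subset U$ that meets $U'$. Fix $x_0\in\mathcal B$ and $t_0\in(0,T)$. We use (5.1) with $\mathcal B$ in place of $\Omega$, with $\omega'\Subset\mathcal B\cap U'$, and on a small time interval centred at $t_0$.

Take $\beta_1\in(\beta(x_0),\beta_0)$ and $\chi\in C_c^\infty(\mathcal B)$ equal to $1$ on $\{\beta\le\beta_1\}$. Apply (5.1) to $\chi z$ and $\chi h$, and absorb the coupling terms. The commutators are square integrable and are supported where $\beta\ge\beta_1$. Hence

$$I_s(\chi z)+I_s(\chi h)\le Ce^{-2s\beta_1\theta(t_0)}.$$

Letting $s\to\infty$, we find $z=h=0$ near $(x_0,t_0)$. ∎

### 5.2. Observability

**Proposition 5.3.** *There are $S,C_0>0$ such that, with $\rho_0(t)=e^{S/(T-t)}$,*

$$
\|\rho_0^{-1}z\|\le C_0\big(\|z\|_\omega+\|g[z]\|\big),\qquad z\in\mathcal Z.\tag{5.2}
$$

*Proof.* Write $g=g[z]$. Take a nonempty open set $\omega'\Subset\omega\cap\omega_d$ and $0\le\chi\in C_c^\infty(\omega\cap\omega_d)$ equal to $1$ on $\omega'$. Put $\varpi=\chi(s\theta)^3e_s^2$. We apply (5.1) to $z$ and $h$, and fix $s$ large enough to absorb the coupling terms. This gives

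$$
I_s(z)+I_s(h)\le C\big(\|g\|^2+\|z\|_\omega^2+(\varpi h,h)\big).
$$

On the support of $\varpi$ we have $h=\mathcal L_{\mathbf c}^*z-g$. Therefore

$$(\varpi h,h)=(\mathcal L_{\mathbf c}(\varpi h),z)-(\varpi h,g).$$

This support does not meet $X$, so the equation for $h$ gives

$$
|\mathcal L_{\mathbf c}(\varpi h)|\le C1_\omega e_s^2\big((s\theta)^3|z|+(s\theta)^5|h|+(s\theta)^4|\nabla h|\big).
$$

The function $(s\theta)^7e_s^2$ is bounded. Young's inequality thus yields

$$(\varpi h,h)\le\varepsilon I_s(h)+C_\varepsilon(\|z\|_\omega^2+\|g\|^2),$$

and so $I_s(z)\le C(\|z\|_\omega^2+\|g\|^2)$. With $S=s\beta_0/T$, this bounds $\rho_0^{-1}z$ on $(t_1,T)$ for any fixed $t_1>0$.

It remains to bound $Z=\sup_{t<t_1}\|z(t)\|_{\mathbb L^2}$. Apply Proposition 3.2(i) to $h$, and to $z$ multiplied by a cut-off that equals $1$ on $(0,t_1)$ and vanishes at $2t_1$. With $C$ independent of $t_1$, we get

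$$
Z\le C\big(\|h\|_{L^1(0,2t_1;\mathbb L^2)}+\|g\|+t_1^{-1}\|z\|_{L^1(t_1,2t_1;\mathbb L^2)}\big),
$$

$$
\|h\|_{L^1(0,2t_1;\mathbb L^2)}\le Ct_1\big(t_1Z+\|z\|_{L^1(t_1,2t_1;\mathbb L^2)}\big).
$$

For $t_1$ small, the term containing $Z$ is absorbed. This proves (5.2). ∎

To prove both theorems at once, we distinguish two cases and define a closed subspace $\mathcal W$ of $L^2((\omega_d)_T)$ in each.

- **Case I** (for Theorem 2.2). The coefficients are arbitrary and $\mathcal W=\{0\}$.
- **Case II** (for Theorem 2.3). The set $\omega_d$ is connected, $\overline{\omega_d}\subset\Omega\setminus K$, and all coefficients have the same fixed first two components $(a,B)$. The space $\mathcal W$ consists of the functions $\gamma\in L^2((\omega_d)_T)$ with $\nabla\gamma\in L^2_{\rm loc}$ and
$$\partial_t\gamma-\operatorname{div}(\mathcal A\nabla\gamma)+B\cdot\nabla\gamma+a\gamma=0\quad\text{in }(\omega_d)_T.$$
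It is closed by Caccioppoli's inequality.

Let $\Pi$ be the orthogonal projection onto $\mathcal W$.

Let $U\Subset\Omega\setminus K$ be a connected open set containing $\omega$, $\omega_1$, $\omega_2$ and, in Case II, $\omega_d$. Put $V=\overline\Omega\setminus\overline U$. The next inequality shows that sources located in $V$, or belonging to $\mathcal W$, enter with an arbitrarily small constant.

**Proposition 5.4.** *For every $\varepsilon>0$ there is $C_\varepsilon$, which also depends on $U$ and $y_{1,d}$, such that*

$$
\|\rho_0^{-2}z\|_U+|(y_{1,d},\gamma)_{\omega_d}|\le\varepsilon\big(\|g_1\|_V+\|\gamma\|_{\omega_d}\big)+C_\varepsilon\big(\|z\|_\omega+\|g_2\|\big)\tag{5.3}
$$

*whenever $z\in\mathcal Z$, $\gamma\in\mathcal W$ and $g[z]=g_11_V+\gamma1_{\omega_d}+g_2$.*

*Proof.* Suppose not. Then there are $\mathbf c_n,\mathbf c_n',z_n,\gamma_n,g_{1,n},g_{2,n}$ for which the left side equals $1$, while

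$$\|g_{1,n}\|_V+\|\gamma_n\|_{\omega_d}\le1/\varepsilon,\qquad\|z_n\|_\omega+\|g_{2,n}\|\to0 .$$

By (5.2), $\|\rho_0^{-1}z_n\|$ is bounded. By Proposition 3.2(i), first $h_n$ and then $z_n$ (after a cut-off in time) are bounded in the energy space on $(0,T')$, for each $T'<T$.

Using Proposition 3.2(ii)–(iii), we pass to a subsequence such that $z_n\to z$ in $L^2(0,T';\mathbb L^2)$ and $h_n\to h$ in $L^2(0,T';\mathbb H^1)$ for all $T'<T$. We may also assume that $\gamma_n\rightharpoonup\gamma\in\mathcal W$ and that the coefficients converge weakly-$*$ to $\mathbf c,\mathbf c'$. In the limit,

$$
\mathcal L^*_{\mathbf c}z=(h+\gamma)1_{\omega_d},\quad\mathcal L_{\mathbf c'}h=-qz\quad\text{in }U_T,\qquad z=0\quad\text{in }\omega_T .
$$

In particular, $h+\gamma=0$ in $(\omega\cap\omega_d)_T$.

In Case I we have $\gamma=0$, and Lemma 5.2 gives $z=0$ in $U_T$.

In Case II, $\mathcal L_{\mathbf c'}(h+\gamma)=-qz$ in $(\omega_d)_T$. Lemma 5.2, applied in $\omega_d$ to the pair $(z,h+\gamma)$, shows that both functions vanish there. Hence $\mathcal L^*_{\mathbf c}z=0$ in $U_T$, and the same lemma for the pair $(z,0)$ gives $z=0$ in $U_T$. Since $q$ vanishes outside $U$, we have $qz_n\to0$ on every $(0,T')$. The energy estimate then gives $h=0$, and so $\gamma=0$.

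In both cases $(y_{1,d},\gamma_n)_{\omega_d}\to0$, and $z_n\to0$ in $L^2(U\times(0,T'))$ for each $T'<T$. The contribution of $(T',T)$ to $\|\rho_0^{-2}z_n\|$ is at most $C/\rho_0(T')$. Thus the left side of (5.3) tends to $0$, which is a contradiction. ∎

### 5.3. Null controllability with a universal bound on the reaction set

The next lemma is the only place in the positive results where (2.5) is used.

**Lemma 5.5.** *Assume (2.5). For every $\Lambda>0$ there are a compact set $O\subset\Omega\setminus K$ and $n>0$ such that, for all $|\mathbf c|\le L$, the solution of*

$$\mathcal L_{\mathbf c}u+n1_Ou=0,\qquad u(0)=Y_0,$$

*satisfies $|u(x,t)|\le3e^{-\Lambda t}\|Y_0\|_\infty$.*

*Proof.* Let $(O_n)$ be an exhaustion of $\Omega\setminus K$ by compact sets. We claim that for each $\eta>0$ there is $n$ such that

$$
\|\phi\|_{\mathbb L^2}^2\le\eta\Big(\|D\phi\|_{\mathbb L^2}^2+n\int_{O_n}\phi^2dx\Big),\qquad\phi\in\mathbb H^1.\tag{5.4}
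$$

Otherwise there are $\phi_n$ with $\|\phi_n\|_{\mathbb L^2}=1$ for which the bracket is at most $1/\eta$. A subsequence converges weakly in $\mathbb H^1$ and strongly in $\mathbb L^2$. The limit vanishes in $\Omega\setminus K$. By (2.5) it vanishes in $\Omega$, and so does its trace. This contradicts the normalization.

Now put $\hat u=e^{\Lambda t}u$, with $n$ and $O=O_n$ as in (5.4). There are $c_0>0$ and $C=C(L,\Lambda)$, independent of $n$, such that

$$
\frac d{dt}\|\hat u\|_{\mathbb L^2}^2+c_0\Big(\|D\hat u\|^2_{\mathbb L^2}+n\int_O\hat u^2dx\Big)\le C\|\hat u\|_{\mathbb L^2}^2 .
$$

For small $\eta$, (5.4) gives $\|\hat u\|^2\le2c_0^{-1}\eta\|Y_0\|_{\mathbb L^2}^2$. Apply Lemma 3.3 with $E=V=\overline\Omega$, $d=n1_O$ and coefficient $(a-\Lambda,B,c)$. We obtain

$$|\hat u|\le\big(2+C(L,\Lambda)\sqrt\eta\big)\|Y_0\|_\infty .$$

It remains to take $\eta$ small. ∎

**Theorem 5.6.** *Assume (2.5). Fix $L>0$, $\delta\in(0,1)$, a bounded $Y_0$ and targets satisfying (2.4). In each of Cases I and II there is $C_\sharp$ with the following property. For all coefficients with $|\mathbf c|,|\mathbf c'|\le L$, there are $f\in L^2(\omega_T)$ and a solution of (4.3) such that*

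$$
y(T)=0,\qquad\|y\|_{L^\infty(X_T)}\le3\|Y_0\|_\infty+1,\qquad\|\Pi(y-y_{1,d})\|_{\omega_d}\le\delta,\qquad\|f\|_\omega+\|y\|\le C_\sharp.\tag{5.5}
$$

*Proof.* **Step 1: cooling.** Take a smooth function $0\le\chi(t)\le1$, equal to $1$ for $t\le T/4$ and to $0$ for $t\ge T/2$. For a number $\Lambda$ to be chosen, let $u,O,n$ be as in Lemma 5.5, and put $\bar y=\chi u$. Then

$$
\mathcal L_{\mathbf c}\bar y=\chi'u-n1_O\bar y,\qquad\bar y(0)=Y_0,\qquad|\bar y|\le3e^{-\Lambda t}\|Y_0\|_\infty .
$$

**Step 2: removing the cut-off error.** Let $k_1=-\chi'u$. It is supported in $T/4\le t\le T/2$, and $\|k_1\|_\infty\le Ce^{-\Lambda T/4}$. By (5.2),

$$|(k_1,z)|\le C_0\|\rho_0k_1\|\,(\|z\|_\omega+\|g[z]\|).$$

The Hahn–Banach theorem and Lemma 4.2 give a solution $(f_1,w_1,p_1)$ of (4.4) with $k=k_1$ and $\|f_1\|_\omega+\|w_1\|\le Ce^{-\Lambda T/4}$.

Since $\mathcal L_{\mathbf c}w_1=k_1$ in $(V_0)_T$, Lemma 3.3 gives a bound of the same form for $\|w_1\|_{L^\infty(X_T)}$. These constants do not depend on $\Lambda$, $O$ or $n$. Also $\|\bar y\|\le C\Lambda^{-1/2}$. We can therefore fix $\Lambda$, and with it $O$ and $n$, so that

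$$
\|\bar y\|+\|w_1\|+\|w_1\|_{L^\infty(X_T)}\le\delta/2 .\tag{5.6}
$$

**Step 3: transferring the damping to the leader.** Let $r_i$ solve

$$\mathcal L^*_{\mathbf c'}r_i=(\bar y-y_{i,d})1_{\omega_d},\qquad r_i(T)=0,$$

and set

$$k_2=n1_O\bar y-\sum_{i=1}^2\alpha_i\mu_i^{-1}r_i1_{\omega_i}.$$

Since $\bar y=0$ for $t\ge T/2$ and $\rho$ is increasing, Proposition 3.2(i) and (2.4) give $\|r_i(t)\|_{\mathbb L^2}\le C/\rho(t)$. The ratio $\rho_0^2/\rho$ is bounded. Hence $\|\rho_0^2k_2\|\le Q$, for some $Q\ge1$ independent of the coefficients.

Because $\Omega\setminus K$ is connected, we can choose the set $U$ of Proposition 5.4 so that it also contains $O$. Then $k_2$ vanishes outside $U_T$. Consider the quadruples $(g_1,\gamma,g_2,z|_{\omega_T})$ of that proposition. On this linear space, the form

$$(k_2,z)-(y_{1,d},\gamma)_{\omega_d}$$

is bounded by $Q$ times the right side of (5.3). The Hahn–Banach theorem gives $a_1\in L^2(V_T)$ and $a_2\in\mathcal W$, with norms at most $Q\varepsilon$, and $w_2\in L^2(0,T;\mathbb L^2)$ and $f_2\in L^2(\omega_T)$, with norms at most $QC_\varepsilon$, such that

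$$
(k_2,z)-(y_{1,d},\gamma)_{\omega_d}=(a_1,g_1)_V+(a_2,\gamma)_{\omega_d}+(w_2,g_2)-(f_2,z)_\omega .
$$

First take $g_1=0$ and $\gamma=0$. Lemma 4.2 gives $p_2$ such that $(f_2,w_2,p_2)$ solves (4.4) with $k=k_2$. Next take $z=0$ and $g_2=-g_11_V-\gamma1_{\omega_d}$. This gives

$$w_2=a_1\ \text{ in }V_T,\qquad\Pi(w_2-y_{1,d})=a_2 .$$

Now $\mathcal L_{\mathbf c}w_2=0$ in $V_T$ and $w_2(0)=0$. By Lemma 3.3, $\|w_2\|_{L^\infty(X_T)}\le C(L,X,V)\,Q\varepsilon$. We fix $\varepsilon$ so that

$$
\|w_2\|_{L^\infty(X_T)}+\|\Pi(w_2-y_{1,d})\|_{\omega_d}\le\delta/2.\tag{5.7}
$$

**Step 4: conclusion.** Put

$$f=f_1+f_2,\qquad y=\bar y+w_1+w_2,\qquad\varphi^i=\alpha_i(r_i+p_1+p_2).$$

Adding the equations shows that (4.3) holds and that $y(T)=0$. The remaining properties in (5.5) follow from (5.6), (5.7) and the bounds above. ∎

## 6. The semilinear problem

**Proof of Theorem 2.2(i).** Let $M=3\|Y_0\|_\infty+1$ and

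$$\mathcal C=\{\tilde y\in L^2(0,T;\mathbb H^1):|\tilde y|\le M\text{ on }X_T\}.$$

This set is closed and convex. There is $L$ such that $|\mathbf c[\tilde y]|,|\mathbf c'[\tilde y]|\le L$ on $\mathcal C$. Only the values of $F'$ and $G'$ on $[-M,M]$ enter here.

Fix $\delta\in(0,1)$ and take $C_\sharp$ from Theorem 5.6. For $\tilde y\in\mathcal C$, let $\Psi(\tilde y)$ be the set of all $y$ such that, for some $f,\varphi^1,\varphi^2$, (4.3) and (5.5) hold with $\mathbf c=\mathbf c[\tilde y]$ and $\mathbf c'=\mathbf c'[\tilde y]$. This set is nonempty and convex. It lies in $\mathcal C$, because the bound on $X_T$ in (5.5) does not depend on $L$.

The bounds in (5.5) control $\varphi^i$, and then $y$, in $\mathbb W$. By Proposition 3.2(iii), all the sets $\Psi(\tilde y)$ lie in one compact convex subset of $\mathcal C$.

The graph of $\Psi$ is closed. Indeed, if $\tilde y_n\to\tilde y$ in $\mathcal C$, the coefficients converge in measure. If $y_n\in\Psi(\tilde y_n)$, the corresponding $f_n,y_n,\varphi^i_n$ converge weakly along a subsequence. Proposition 3.2(iv) lets us pass to the limit in (4.3), and the conditions (5.5) are weakly closed.

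Kakutani's theorem gives $y\in\Psi(y)$. Then $y$ solves (3.3) with $v_i=-\varphi^i/\mu_i$ and satisfies (5.5). By Proposition 4.1(iii), $(v_1,v_2)$ is a Nash quasi-equilibrium. ∎

**Proof of Theorem 2.3.** Let $r_0,C_1,C_2$ be the constants of Proposition 4.1 for $M=3\|Y_0\|_\infty+1$, and put

$$C_*=\max\{r_0^{-2},\ 2C_1/r_0,\ 2C_2\}.$$

By (2.6), we can choose $\delta\in(0,1)$ so that $D_1=D_0+\delta$ satisfies $\mu_i/\alpha_i>C_*(D_1+D_1^2)$ for $i=1,2$. We carry out the preceding proof in Case II. It gives a quasi-equilibrium with $y(T)=0$ and

$$
\|\Pi(y-y_{i,d})\|_{\omega_d}\le D_1,\qquad i=1,2.\tag{6.1}
$$

Suppose that follower $i$ replaces $v_i$ by $v_i+u$, with $u\ne0$. If the new system has no solution, the new cost is infinite. Otherwise let $y+w$ be the new state, let $\Delta J$ be the change in $J_i$, and let $w^0$ be as in Proposition 4.1. Since (4.2) vanishes,

$$
\frac{\Delta J}{\alpha_i}=(y-y_{i,d},\,w-w^0)_{\omega_d}+\frac12\|w\|_{\omega_d}^2+\frac{\mu_i}{2\alpha_i}\|u\|^2.
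$$

Outside $X$, the functions $w$ and $w^0$ solve the same linear equation. Therefore $w-w^0\in\mathcal W$, *however large $u$ is*. By (6.1),

$$
\frac{\Delta J}{\alpha_i}\ge-D_1\|w-w^0\|_{\omega_d}+\frac12\|w\|^2_{\omega_d}+\frac{\mu_i}{2\alpha_i}\|u\|^2 .
$$

If $\|u\|\le r_0$, Proposition 4.1(ii) gives

$$\frac{\Delta J}{\alpha_i}\ge\frac12\Big(\frac{\mu_i}{\alpha_i}-2C_2D_1\Big)\|u\|^2>0 .$$

If $\|u\|>r_0$, we use $\|w-w^0\|_{\omega_d}\le\|w\|_{\omega_d}+C_1\|u\|$ and obtain

$$
\frac{\Delta J}{\alpha_i}\ge-\frac{D_1^2}2-C_1D_1\|u\|+\frac{\mu_i}{2\alpha_i}\|u\|^2\ge\frac12\Big(\frac{\mu_i}{\alpha_i}-\frac{D_1^2}{r_0^2}-\frac{2C_1D_1}{r_0}\Big)\|u\|^2>0 .
$$

Thus each $v_i$ is the unique best response to the other control. ∎

**Remark 2.** If the followers have the same target $y_d$, they play a weighted potential game in the sense of [20], with potential

$$\frac12\|y-y_d\|_{\omega_d}^2+\sum_i\frac{\mu_i}{2\alpha_i}\|v_i\|_{\omega_i}^2.$$

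The computation above also applies to joint deviations. For $\delta$ small enough, our equilibrium is therefore the unique global minimizer of the potential.

## 7. Necessity of the condition and examples

The next proof is a local energy argument in the spirit of [11]. Since $K$ need not contain a ball, the cut-off is only in $H^1$, and the reaction has to be adapted to it.

**Proof of Theorem 2.2(ii).** Since (2.5) fails, truncation gives $0\le\zeta\in H^1(\Omega)\cap L^\infty(\Omega)$ that vanishes outside $K$ and satisfies $\int\zeta^2dx=1$. Let $d\pi=\zeta^2dx$. For a solution $y$ with $F=-\Phi$, put

$$\mathcal E(t)=\int e^{-y(t)}\,d\pi>0 .$$

We test (3.3) with $-\zeta^2e^{-y}$. This is legitimate because $y$ is bounded on $K$, so the exponential can be replaced by a function with bounded first and second derivatives. The chain rule in time follows by mollification. The controls and the boundary terms do not appear.

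By (A2), $|F_0|\le C(|y|+|\nabla y|)$. The term $-\int\zeta^2e^{-y}\mathcal A\nabla y\cdot\nabla y$ absorbs the terms that are linear in $\nabla y$. We obtain

$$
\mathcal E'\le\int e^{-y}\big(W+C_3|y|-\Phi(y)\big)\,d\pi,\qquad W=C_3\Big(1+\frac{|\nabla\zeta|^2}{\zeta^2}\Big)\in L^1(\pi),
$$

where $C_3$ depends only on $\mathcal A$ and $F_0$.

For $j\ge1$, choose $W_j>0$ such that

$$e^{j+1}\int_{\{W>W_j\}}W\,d\pi\le2^{-j-2}.$$

Choose a smooth $\Phi\ge0$ with $\Phi(0)=0$ and

$$\Phi(s)\ge W_j+C_3|s|+e^{|s|}\qquad\text{for }j\le|s|\le j+1,\quad j\ge1.$$

On $\{j\le|y|<j+1\}$ the integrand is at most $e^{j+1}W1_{\{W>W_j\}}-1$. On $\{|y|<1\}$ it is at most $e(W+C_3)$. Therefore

$$
\mathcal E'\le-\frac34+\int_{\{|y|<1\}}\big(1+e(W+C_3)\big)\,d\pi .
$$

Moreover $\pi(\{|y|<1\})\le e\,\mathcal E$. By absolute continuity of the integral, there is $\varepsilon_0>0$, independent of the solution, such that $\mathcal E'\le-1/2$ whenever $\mathcal E\le\varepsilon_0$.

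If $Y_0\equiv r$ and $e^{-r}<\min\{\varepsilon_0,T/2\}$, it follows that $0<\mathcal E(t)\le e^{-r}-t/2$ as long as the solution exists. Hence there is no solution on $[0,2e^{-r}]$. ∎

**Proof of Proposition 2.4.** Part (a) is immediate.

(b) Take a compact set $K_0\subset\Omega'$ of nearly full measure. Take a compact nowhere dense set $E\subset\mathbb R$ of nearly full measure in a large interval, and put $K=K_0\cap E^N$.

A function $u\in H^1(\Omega)$ has a representative that is continuous on almost every line parallel to the first axis. Each such line meets $K$ in a nowhere dense set. This gives (2.5).

The set $K$ can be covered by finitely many disjoint closed boxes in $\Omega$ of arbitrarily small diameter, and such boxes do not disconnect $\Omega$. Any two points of $\Omega\setminus K$ lie outside some such cover. So $\Omega\setminus K$ is connected.

(c) If $K$ contains a disc, (2.5) fails. Suppose that $K$ has empty interior, and let $u\in H^1(\Omega)$ vanish outside $K$. Fix $x\in K$. Since $\Omega\setminus K$ is open, connected and dense, every small circle centred at $x$ contains an arc outside $K$. Poincaré's inequality on almost every such circle gives

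$$\int_{|x'-x|<r}u^2\,dx'\le Cr^2\int_{|x'-x|<r}|\nabla u|^2\,dx'=o(r^2).$$

Thus $u$ vanishes at its Lebesgue points in $K$.

(d) Let $\mathcal B$ be a closed ball inside the given ball, and take $0\le\zeta_0\le1$ smooth, nonzero and supported in $\mathcal B$. Choose lines $\ell_j$ whose union is dense in $\mathcal B$.

For $N\ge3$, lines have zero $H^1$ capacity. Hence there are open round tubes $\mathcal T_j\supset\ell_j$ and functions $\eta_j\ge0$, equal to $1$ on $\mathcal T_j\cap\mathcal B$, with $\sum_j\|\eta_j\|_{H^1}<\|\zeta_0\|_{L^2}$. Put $K=\mathcal B\setminus\bigcup_j\mathcal T_j$.

This set is compact and has empty interior. Its complement in $\Omega$ is connected, because each tube leads out of $\mathcal B$. The function $(\zeta_0-\sum_j\eta_j)_+$ belongs to $H^1(\Omega)$, is nonzero and vanishes outside $K$. ∎

**Remark 3.** A zone that satisfies (2.5) but disconnects $\Omega$ can obstruct null controllability. Let $\mathcal A=I$ and $F_0=0$, and suppose that the closed unit ball lies in $\Omega$, away from the control regions. Let $E\subset(0,1)$ be a Cantor set of positive length, let $K=\{x:|x|\in E\}$, and let $\kappa$ be the Lebesgue measure on $K$. Continuity along almost every ray gives (2.5).

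Let $\iota=1$ on the lower half of $E$ in measure, $\iota=-1$ on the upper half, and $\iota=0$ elsewhere. The function

$$z(x)=\int_{|x|}^\infty t^{1-N}\int_0^t\iota(\tau)\,d\tau\,dt$$

is nonnegative, of class $C^{1,1}$ and supported in the unit ball. It is positive almost everywhere on $K$, and $\Delta z=0$ outside $K$.

For $j\ge1$, choose $m_j$ with $\int_{\{|\Delta z|>m_jz\}}|\Delta z|\le2^{-j}$. Take $F=-\Phi$, where $\Phi\ge0$ is smooth, $\Phi(0)=0$, and $\Phi(s)\ge m_j|s|$ for $j\le|s|\le j+1$. Every solution then satisfies

$$\frac d{dt}\int zy\,dx=\int_K\big(y\Delta z+z\Phi(y)\big)\,dx\ge-\int|\Delta z|-\sum_{j\ge1}(j+1)2^{-j}.$$

So large positive constant states cannot be driven to zero at time $T$.

## 8. Conclusion

We have studied Stackelberg–Nash null controllability for a heat equation with dynamic boundary conditions and reactions of arbitrary growth. Under (A1)–(A3), for bounded initial states and decaying targets, it holds for every reaction, with the followers in quasi-equilibrium, exactly when the bulk reaction zone has empty fine interior. The time and the cost parameters are arbitrary. Under the assumptions of Theorem 2.3, the followers play a true Nash equilibrium. A characterization for zones that disconnect the domain, and the dependence of the leader's cost on the zone, remain open.
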